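# A Short Proof of Calibration for Mean Average Precision under the Reinforcement Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramaswamy, Agarwal and Tewari (2013) showed that a least-squares surrogate, decoded by sorting, is calibrated for mean average precision over all distributions that satisfy a reinforcement condition. We give a short, self-contained proof of this theorem under the same hypothesis. Expected average precision is a positive combination of the values of one set function on the prefixes of the ranking. Under the reinforcement condition, sorting maximizes all of these values at once. The argument also identifies exactly the distributions over which this method is calibrated for every nonnegative, nonincreasing position discount.

## 1 Introduction

A surrogate-based learning algorithm must convert a real vector into a prediction. Ramaswamy, Agarwal and Tewari [1] constructed a least-squares surrogate for any finite loss matrix with a low-rank factorization. It is calibrated when the conversion is done by exact optimization over all predictions. For mean average precision (MAP), that optimization is NP-hard [2]. Theorem 4 of [1] shows that a single sort can replace it, provided the label distribution lies in a set called $\mathcal P_{\mathrm{reinforce}}$.

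That theorem is the principal result proved in the appendix of [1], and it is the one we simplify. The original proof rests on a lemma about permutations (Lemma 8 there), which has three parts:

1. a separate argument that the order of tied documents does not affect the loss;
2. a calculation of how a position-weighted double sum changes under an adjacent transposition;
3. a counting argument showing that repeated transpositions take an optimal permutation to a sorted one.

We instead compare unordered sets of $k$ documents, separately for each $k$. An exchange step remains, but it involves no positions and takes one line. Ties need no separate treatment, and no sequence of optimal permutations is constructed.

For completeness we also prove the general low-rank theorem of [1] and its two results on efficient decoding for pairwise disagreement. These already have short proofs, and we claim no new idea for them.

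**Related work.** Calauzènes et al. [3] showed that no convex surrogate with one score per document, decoded by sorting, is calibrated for average precision over all distributions. Struminsky et al. [4] quantified the inconsistency of low-dimensional quadratic surrogates for this loss. Ciliberto et al. [5], Osokin et al. [6] and Nowak-Vila et al. [7] gave quantitative guarantees for least-squares surrogates with exact decoding; these do not cover the sorting decoder for MAP. The only earlier proof of Theorem 4 that we know is the one in [1].

Our ingredients have precedents. The expansion of MAP in pairwise moments is from [1]. Luo et al. [2, Eq. (M1)] telescope reciprocal ranks into prefix weights $1/(k(k+1))$ in a study of sample thresholds, and Eq. (3) below is a form of the same identity. Solving an ordering problem by optimizing all prefixes at once is a classical method, used for example by Harper [8]. Burkard et al. [9] use a related decomposition for quadratic assignment. Our contribution is the observation that the reinforcement condition makes this method apply to MAP.

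**Organization.** Section 2 gives the definitions, and Section 3 treats low-rank losses. Section 4 contains the new proof and depends only on Section 2. Section 5 treats pairwise disagreement. Theorems 3, 4, 6 and 7 carry their numbers from [1]. We worked from the appendix of [1], so Theorem 3 and the definitions that the appendix leaves to the main text are restated from memory.

## 2 Preliminaries and Background

**Setup.** Let $\mathcal Y$ be a finite set of labels, $\mathcal T$ a finite set of predictions, and $\ell:\mathcal Y\times\mathcal T\to\mathbb R$ a target loss. Let $\Delta_{\mathcal Y}$ be the set of distributions on $\mathcal Y$. For $p\in\Delta_{\mathcal Y}$, write $p^\top\ell_t=\mathbf E_{Y\sim p}[\ell(Y,t)]$, and call $t$ *$p$-optimal* if it minimizes this quantity. For a surrogate $\psi:\mathcal Y\times\mathbb R^d\to\mathbb R_+$, write $p^\top\psi(u)=\mathbf E_{Y\sim p}[\psi(Y,u)]$.

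**Notation.** We write $[r]=\{1,\dots,r\}$ and $z_+=\max(z,0)$. A ranking of $r$ documents is a permutation $\sigma\in S_r$, where $\sigma(i)$ is the position of document $i$. We say that $\sigma$ *sorts* $(s_i)_{i\in[r]}$ if $s_i>s_j$ implies $\sigma(i)<\sigma(j)$. Ties may be broken arbitrarily throughout.

**Definition 1 (Calibration).** Let $\mathcal P\subseteq\Delta_{\mathcal Y}$ and $\mathrm{pred}:\mathbb R^d\to\mathcal T$. The pair $(\psi,\mathrm{pred})$ is *$(\ell,\mathcal P)$-calibrated* if, for every $p\in\mathcal P$,
$$
\inf_{u:\ \mathrm{pred}(u)\text{ is not }p\text{-optimal}}p^\top\psi(u)\;>\;\inf_{u\in\mathbb R^d}p^\top\psi(u),
$$
where $\inf\emptyset=+\infty$.

The following standard fact is also implicit in the proofs of [1].

**Lemma 2.** *Let $\psi(y,u)=\|u-\alpha(y)\|^2$ for some $\alpha:\mathcal Y\to\mathbb R^d$. Suppose that for each $p\in\mathcal P$, the prediction $\mathrm{pred}(u)$ is $p$-optimal for all $u$ in some neighborhood of $m=\mathbf E_{Y\sim p}[\alpha(Y)]$. Then $(\psi,\mathrm{pred})$ is $(\ell,\mathcal P)$-calibrated.*

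*Proof.* Expanding the square gives $p^\top\psi(u)=p^\top\psi(m)+\|u-m\|^2$. The last term is bounded away from zero outside any neighborhood of $m$. ∎

Below, $m$ always denotes this mean for the surrogate and distribution under discussion. It is written $u^p$ in [1].

## 3 Calibration for Low-Rank Target Losses

**Theorem 3** ([1]). *Suppose $\ell(y,t)=\langle\alpha(y),\beta_t\rangle+c$, with $\alpha(y),\beta_t\in\mathbb R^d$ and $c\in\mathbb R$. Let $\psi(y,u)=\|u-\alpha(y)\|^2$ and $\mathrm{pred}(u)\in\operatorname{argmin}_t\langle u,\beta_t\rangle$. Then $(\psi,\mathrm{pred})$ is $(\ell,\Delta_{\mathcal Y})$-calibrated.*

*Proof.* Fix $p$ and a $p$-optimal $t^*$. Every $t$ that is not $p$-optimal satisfies $\langle u,\beta_t\rangle>\langle u,\beta_{t^*}\rangle$ at $u=m$. These finitely many strict inequalities persist near $m$, so no such $t$ is predicted there. Apply Lemma 2. ∎

This is a qualitative version of the comparison inequality of [5].

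## 4 Calibration for Mean Average Precision

Let $\mathcal Y=\{0,1\}^r$ and $\mathcal T=S_r$, and write $|y|=\sum_i y_i$. The MAP loss is
$$
\ell_{\mathrm{MAP}}(y,\sigma)=1-\sum_{i=1}^r\frac1{\sigma(i)}\sum_{j:\,\sigma(j)\le\sigma(i)}\frac{y_iy_j}{|y|}. \tag{1}
$$
We take $0/0=0$; excluding the all-zero label instead changes nothing below. The surrogate, defined for $u\in\mathbb R^{r(r+1)/2}$, is
$$
\psi^*_{\mathrm{MAP}}(y,u)=\sum_{i\ge j}\Big(u_{ij}-\frac{y_iy_j}{|y|}\Big)^2 .
$$
Thus $m_{ij}=\mathbf E_{Y\sim p}[Y_iY_j/|Y|]$, and we set $m_{ji}=m_{ij}$. The decoder $\mathrm{pred}_{\mathrm{MAP}}(u)$ returns any ranking that sorts the diagonal $(u_{ii})$.

The set $\mathcal P_{\mathrm{reinforce}}$ consists of all $p$ such that, for all distinct $i,j$,
$$
m_{ii}\ge m_{jj}\quad\Longrightarrow\quad m_{ii}-m_{jj}\ \ge\sum_{\gamma\in[r]\setminus\{i,j\}}(m_{j\gamma}-m_{i\gamma})_+ . \tag{2}
$$

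### 4.1 The Main Theorem

**Theorem 4** ([1]). *The pair $(\psi^*_{\mathrm{MAP}},\mathrm{pred}_{\mathrm{MAP}})$ is $(\ell_{\mathrm{MAP}},\mathcal P_{\mathrm{reinforce}})$-calibrated.*

*Proof.* Fix $p\in\mathcal P_{\mathrm{reinforce}}$ and write $\ell=\ell_{\mathrm{MAP}}$. Define the weight of a set $A\subseteq[r]$ and the prefixes of a ranking $\sigma$ by
$$
F(A)=\sum_{i,j\in A,\ i\ge j}m_{ij},\qquad A_k(\sigma)=\{i:\sigma(i)\le k\}.
$$
For the document $i$ in position $k$, the inner sum in (1) has expectation $\sum_{j\in A_k(\sigma)}m_{ij}=F(A_k(\sigma))-F(A_{k-1}(\sigma))$. Hence
$$
1-p^\top\ell_\sigma=\sum_{k=1}^r\frac{F(A_k(\sigma))-F(A_{k-1}(\sigma))}{k}
=\frac{F([r])}{r}+\sum_{k=1}^{r-1}\frac{F(A_k(\sigma))}{k(k+1)}. \tag{3}
$$

If $i,j\notin B$ are distinct and $m_{ii}\ge m_{jj}$, then (2) gives
$$
F(B\cup\{i\})-F(B\cup\{j\})=m_{ii}-m_{jj}-\sum_{\gamma\in B}(m_{j\gamma}-m_{i\gamma})\ \ge\ 0. \tag{4}
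$$

Now let $\sigma$ sort $(m_{ii})$, and let $A$ be any set of $k$ documents. Replace the elements of $A\setminus A_k(\sigma)$, one at a time, by those of $A_k(\sigma)\setminus A$. Each incoming $i$ precedes each outgoing $j$ in $\sigma$, so $m_{ii}\ge m_{jj}$, and (4) yields $F(A)\le F(A_k(\sigma))$. Thus $\sigma$ maximizes every term on the right of (3), and so is $p$-optimal.

Finally, for all $u$ near $m$, $m_{ii}>m_{jj}$ implies $u_{ii}>u_{jj}$. For such $u$, the ranking $\mathrm{pred}_{\mathrm{MAP}}(u)$ sorts $(m_{ii})$ and is therefore $p$-optimal. Apply Lemma 2. ∎

### 4.2 Other Position Discounts

The proof uses (2) only to show that $p$ belongs to
$$
\mathcal P_{\mathrm{prefix}}=\Big\{p:\ F(A_k(\sigma))=\max_{|A|=k}F(A)\ \text{ for all }k\in[r]\text{ and all }\sigma\text{ that sort }(m_{ii})\Big\}.
$$
This set has an exact meaning in terms of calibration. Call $D\in\mathbb R^r$ a *discount* if $D_1\ge\dots\ge D_r\ge0$. Let $\ell_D$ be the loss (1) with $1/\sigma(i)$ replaced by $D_{\sigma(i)}$. MAP is the case $D_k=1/k$, and $D_k=\mathbf 1(k\le q)/k$ gives MAP truncated at position $q$.

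**Proposition 5.** *Let $\mathcal P\subseteq\Delta_{\mathcal Y}$. The pair $(\psi^*_{\mathrm{MAP}},\mathrm{pred}_{\mathrm{MAP}})$ is $(\ell_D,\mathcal P)$-calibrated for every discount $D$ if and only if $\mathcal P\subseteq\mathcal P_{\mathrm{prefix}}$.*

*Proof.* With $D_{r+1}=0$, identity (3) becomes
$$
1-p^\top(\ell_D)_\sigma=\sum_{k=1}^r(D_k-D_{k+1})\,F(A_k(\sigma)).
$$
The coefficients are nonnegative. So if $p\in\mathcal P_{\mathrm{prefix}}$, every ranking that sorts $(m_{ii})$ is $p$-optimal, and calibration follows as in the last step of Theorem 4.

Conversely, let $p\in\mathcal P$ and let $\sigma$ sort $(m_{ii})$. For $\epsilon>0$, obtain $u^\epsilon$ from $m$ by subtracting $\epsilon\sigma(i)$ from each $m_{ii}$. Then $\mathrm{pred}_{\mathrm{MAP}}(u^\epsilon)=\sigma$, and $u^\epsilon\to m$ as $\epsilon\to0$. Calibration therefore forces $\sigma$ to be $p$-optimal for every $\ell_D$. Taking $D$ to be $k$ ones followed by zeros shows that $A_k(\sigma)$ maximizes $F$ among sets of size $k$. ∎

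The inclusion $\mathcal P_{\mathrm{reinforce}}\subseteq\mathcal P_{\mathrm{prefix}}$ is strict for $r=3$. Give the labels $(1,0,0)$, $(1,1,0)$, $(0,1,1)$ probabilities $0.3$, $0.3$, $0.4$. The diagonal of $m$ is $(0.45,0.35,0.2)$, and $F$ takes the values $0.95$, $0.65$, $0.75$ on $\{1,2\}$, $\{1,3\}$, $\{2,3\}$. Hence $p\in\mathcal P_{\mathrm{prefix}}$. But (2) fails, because $m_{11}-m_{22}=0.1<0.2=m_{23}-m_{13}$.

## 5 Calibration for Pairwise Disagreement

The two proofs in this section condense those of [1]. Here $\mathcal Y$ is a finite set of nonnegative preference arrays $y=(y_{ij})_{i\ne j}$, $\mathcal T=S_r$, and
$$
\ell_{\mathrm{PD}}(y,\sigma)=\sum_{i\ne j}y_{ij}\,\mathbf 1(\sigma(i)>\sigma(j)).
$$
Let $G_p$ be the directed graph on $[r]$ with an edge $(i,j)$ whenever $\mathbf E[Y_{ij}]>\mathbf E[Y_{ji}]$. Any topological order of $G_p$ is $p$-optimal, since it pays the smaller of the two possible expected costs on every pair of documents.

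### 5.1 Decoding by Sorting

Given $f:\mathcal Y\to\mathbb R^r$, let $\psi_f(y,u)=\|u-f(y)\|^2$, and let $\mathrm{pred}(u)$ sort $u$. Let $\mathcal P_f$ be the set of $p$ such that $\mathbf E[f_i(Y)]>\mathbf E[f_j(Y)]$ for every edge $(i,j)$ of $G_p$.

**Theorem 6** ([1]). *The pair $(\psi_f,\mathrm{pred})$ is $(\ell_{\mathrm{PD}},\mathcal P_f)$-calibrated.*

*Proof.* Fix $p\in\mathcal P_f$. The inequalities $u_i>u_j$, over edges $(i,j)$ of $G_p$, hold at $u=m$ and hence near $m$. For such $u$, $\mathrm{pred}(u)$ is a topological order of $G_p$. Apply Lemma 2. ∎

### 5.2 Decoding by Edge Deletion

Let $\psi^*_{\mathrm{PD}}(y,u)=\sum_{i\ne j}(u_{ij}-y_{ij})^2$. The decoder $\mathrm{pred}_{\mathrm{PD}}$ gives each ordered pair $(i,j)$ the weight $u_{ij}-u_{ji}$ and forms the graph of pairs with positive weight. It deletes edges, lightest first, until the graph is acyclic, and returns a topological order of what remains. Let $\mathcal P_{\mathrm{DAG}}$ be the set of $p$ for which $G_p$ is acyclic.

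**Theorem 7** ([1]). *The pair $(\psi^*_{\mathrm{PD}},\mathrm{pred}_{\mathrm{PD}})$ is $(\ell_{\mathrm{PD}},\mathcal P_{\mathrm{DAG}})$-calibrated.*

*Proof.* Fix $p\in\mathcal P_{\mathrm{DAG}}$. At $u=m$, and hence near $m$, each edge of $G_p$ has positive weight and is strictly heavier than every ordered pair outside $G_p$. Since $G_p$ is acyclic, deletion stops before removing any of its edges. The output is then a topological order of $G_p$. Apply Lemma 2. ∎

## 6 Conclusion

The reinforcement condition ensures that exchanging a document for one with at least as large a diagonal moment never lowers the weight of a set. A sorted ranking therefore has a best possible prefix of every length. Calibration for MAP over $\mathcal P_{\mathrm{reinforce}}$ follows because expected average precision is a positive combination of prefix weights.
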